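# Determining the number of weak factors in a generalised factor model with only two moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the number of factors in a large-dimensional generalised factor model can be estimated down to the phase transition of the spiked model when the data have only a finite variance. The idiosyncratic covariance matrix is unknown, the number of factors may be any $o(N)$, and $o(T)$ periods may be corrupted. We first prove that trimmed sample eigenvalues obey the exact separation law that ordinary sample eigenvalues obey under four moments. We then build an information criterion from them and prove its consistency. Finally, we give a polynomial-time version for a fixed or slowly growing number of factors.

## 1 Introduction

Factor models summarise large panels of asset returns or macroeconomic indicators by a few common variables. Such panels often have heavy tails and abnormal periods, and some of their factors are weak. Each of these features makes it harder to choose the number $M$ of factors.

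Two lines of work address this choice as the cross-section size $N$ and the time dimension $T$ grow together. In the first, the factor eigenvalues diverge; see Bai and Ng (2002), Onatski (2010) and Ahn and Horenstein (2013). The second uses random matrix theory for spiked models; see Passemier et al. (2017), Bai et al. (2018), Fan et al. (2022) and Ke et al. (2023). There a bounded spike becomes visible once it exceeds a critical value $\alpha_*$, the BBP threshold (Baik et al., 2005; Bai and Yao, 2012).

Our starting point is Theorem 2 of Wang and Jiang (2022). They insert a bias-corrected noise variance into the criteria of Bai and Ng, and obtain consistency when the idiosyncratic covariance is not spherical. Their result needs a fixed number of strong factors, a finite fourth moment and knowledge of the shape of the noise spectrum.

Other results remove some of these restrictions. Hu et al. (2020) allow an unknown bulk and $M=o(T^{1/4})$ for non-Gaussian data with more than four moments. Ding and Yang (2021) and Ding et al. (2026) let a fixed number of spikes approach $\alpha_*$, under high moment conditions. Li et al. (2026) need more than four moments and the threshold of a halved sample. The robust estimators of Yu et al. (2019) and Cen et al. (2026) tolerate heavy tails but assume strong factors. Weak signals in heavy-tailed noise have been treated for elliptical noise (Couillet, 2015) and for rank-one Wigner models (Ding et al., 2020).

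The fourth moment is a real obstacle. For pure noise with tail index between 2 and 4, each of the leading sample eigenvalues grows like a power of $T$ (Auffinger et al., 2009). These eigenvalues overtake those of every bounded factor.

This paper makes three contributions. First, we prove exact separation for trimmed eigenvalues without a fourth moment and without independent coordinates (Theorem 1). Second, we obtain a criterion that is consistent above $\alpha_*$ under a finite variance, for an unknown noise covariance, any $M=o(N)$ and any mixture of weak and strong factors (Theorem 2). The threshold cannot be lowered. With slightly more than two moments, one explicit choice of tuning parameters attains it. To our knowledge, no earlier estimator reaches $\alpha_*$ in this model without four moments. Finally, a randomised polynomial-time algorithm has the same guarantee when $M$ is fixed or grows slowly (Theorem 3).

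Section 2 introduces the trimmed eigenvalues and proves their separation. Section 3 gives the criterion and its consistency. Section 4 concludes, and two auxiliary proofs are in the Appendix.

## 2 Trimmed eigenvalues in a generalised factor model

### 2.1 The model and the assumptions

Consider the real-valued model
$$
X_t=\Lambda F_t+e_t+\mu,\qquad \Sigma=\operatorname{Cov}(X_t)=\Lambda\Lambda'+\sigma^2V,\qquad 1\le t\le T,
$$
where $\Lambda$ is $N\times M$ and $V$ is positive definite. All parameters are unknown and may depend on $T$. Let $\tau_1\ge\dots\ge\tau_N$ be the eigenvalues of $\Sigma$, and put $\tau_0=\infty$. By Weyl's inequality, $\tau_{M+1}\le\|\sigma^2V\|$.

We write $\lambda_j(A)$ for the $j$th largest eigenvalue of $A$, and $\operatorname{ind}(A)$ for its number of positive eigenvalues. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. "Whp" means with probability tending to one.

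**Assumption 1.** $N/T\to c\in(0,\infty)$, and the empirical spectral distribution (ESD) of $\Sigma$ converges weakly to a probability distribution $H$ that is not concentrated at zero.

Let $\xi_t=(1,(X_t-\mu)'\Sigma^{-1/2})'\in\mathbb R^{d}$, where $d=N+1$. The constant coordinate will take care of the unknown mean. Let $(\xi_t)$ be adapted to a filtration $(\mathcal F_t)$, and write $E_{t-1}$ and $P_{t-1}$ for conditioning on $\mathcal F_{t-1}$. Define $Q_t=E_{t-1}\xi_t\xi_t'$ and
$$
\omega_t=\sup_{A=A',\,\|A\|\le1}\frac{E_{t-1}|\xi_t'A\xi_t-\operatorname{tr}A|}{T},\qquad
u_t(L)=\sup_{\|v\|=1}E_{t-1}\{(v'\xi_t)^2-L\}_+ .
$$
A bar denotes the average over $t$.

**Assumption 2.**

(i) For some $\rho=\rho_T$ with $T^{-1/2}\le\rho\to0$, we have $E\bar\omega=O(\rho)$ and $\|\bar Q-I\|=O_p(\rho)$.

(ii) For each $\eta>0$ there is an $L$ such that $\bar u(L)\le\eta$ whp.

Part (i) is a conditional form of the usual condition for the Marčenko–Pastur law (Bai and Zhou, 2008; Yaskov, 2016). Part (ii) is uniform integrability of squared projections. Since $\|Q_t\|\le L+u_t(L)$, it implies that $T^{-1}\sum_t\|Q_t\|$ is whp bounded by a constant. The next proposition, proved in Appendix A, shows that two moments suffice.

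**Proposition 1.** *Let $X_t-\mu=B(f_t',\zeta_t')'$ with $BB'=\Sigma$. Suppose that $\zeta_t\in\mathbb R^p$, $p=O(T)$, and that the $\zeta_{it}$ are i.i.d. from a fixed law with mean zero and variance one. Suppose that $(f_t)$ is either absent or a fixed finite-dimensional stationary ergodic process, independent of $(\zeta_t)$, with mean zero and identity covariance. Then Assumption 2 holds.*

*If $E|\zeta_{it}|^{2+\eta}<\infty$ for some $\eta>0$, and the first two sample moments of $f_t$ converge in probability at a polynomial rate, then $\rho$ can be taken to be a negative power of $T$.*

This covers the linear model of Wang and Jiang (2022), and also a fixed number of serially dependent factors.

**Assumption 3.** We observe $Y_1,\dots,Y_T$, and $Y_t=X_t$ for all but at most $n_c=o(T)$ periods. The exceptional periods and their values may depend on the whole sample.

For a set $J$ of periods with sample mean $\bar Y_J$, put
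$$
S_J=\frac1T\sum_{t\in J}(Y_t-\bar Y_J)(Y_t-\bar Y_J)'.
$$
Define $S^X_J$ in the same way from the $X_t$. Both matrices increase with $J$, because $Tv'S_Jv=\min_a\sum_{t\in J}(v'Y_t-a)^2$. In the spirit of least trimmed squares (Rousseeuw, 1984), define the *trimmed eigenvalues*
$$
\tilde l_j=\tilde l_j(n)=\min_{|J^c|\le n}\lambda_j(S_J),\qquad \tilde l_0=\infty .
$$
They are non-increasing in $j$. We call the trimming level $n$ *admissible* if $n\le T/3$ and $(n-n_c)/(T\rho^{1/9})\to\infty$. In particular, $n=\lfloor\varepsilon T\rfloor$ is admissible for every fixed $\varepsilon\in(0,1/3]$.

Put $W_J=T^{-1}\sum_{t\in J}\xi_t\xi_t'$ and $\Theta=\operatorname{diag}(0,\Sigma^{-1})$. The first diagonal entry of $W_J-z\Theta$ is $|J|/T$, and its Schur complement is $\Sigma^{-1/2}(S_J^X-zI)\Sigma^{-1/2}$. Hence, for non-empty $J$,
$$
\operatorname{ind}(W_J-z\Theta)=1+\#\{j:\lambda_j(S_J^X)>z\}.\tag{1}
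$$

### 2.2 A deletion lemma

We add the observations one at a time, skip the atypical ones, and prevent any eigenvalue from crossing zero. This builds on the barrier method of Batson et al. (2012), which Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018) applied to extreme sample eigenvalues. The compensating drift is a discrete form of the method of characteristics (see von Soosten and Warzel, 2019). The additional step here is a correction in the direction of the matrix sign, which protects a point inside the spectrum from both sides.

**Lemma 1.** *There is an absolute constant $b_0$ such that the following holds with $C_\gamma=(2/\gamma)^{b_0}$. Let $\gamma\in(0,1)$, and let $A_0$ be a non-random invertible symmetric $d\times d$ matrix with*
$$
T^{-1}\operatorname{tr}A_0^{-2}\le1-\gamma,\qquad g:=1-T^{-1}\operatorname{tr}A_0^{-1}>0.\tag{2}
$$
*Let $C_\gamma\le K\le T^{1/18}$, and let $\mathcal I$ be a non-random set of periods. Then there are adapted indicators $\chi_t$, vanishing outside $\mathcal I$, and an event $\Omega$ with $P(\Omega^c)\le4d\exp\{-T/(C_\gamma K^3)\}$ on which the following hold.*

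*(a) For $t\in\mathcal I$,*
$$P_{t-1}(\chi_t=0)\le\pi_t:=C_\gamma(1+\|Q_t\|)/K+2K^8\omega_t.$$

*(b) With $J=\{t:\chi_t=1\}$ and $G_t=E_{t-1}(\chi_t\xi_t\xi_t')$, the matrix*
$$
A_T=A_0+\frac{W_J}{g}-\frac1T\sum_tp_tG_t+D
$$
*satisfies $\operatorname{ind}(A_T)=\operatorname{ind}(A_0)$, for some scalars $p_t$ and symmetric $D$ with $|p_t-1|\le C_\gamma K^{-1/2}$ and $\|D\|\le2K^{-1/2}$.*

*Proof.* Here $C$ denotes numbers that do not depend on $K$ and are bounded by a fixed power of $2/\gamma$. We choose $b_0$ last, so $K$ may be assumed larger than any such number.

We construct invertible matrices $A_t$ recursively. Write
$$
R_t=A_t^{-1},\qquad r_t=\operatorname{tr}R_t/T,\qquad y_t=\operatorname{tr}R_t^2/T,\qquad h_t=\operatorname{tr}|R_t|^3/T.
$$
Call time $t$ *good* if $y_t\le2/\gamma$ and $|r_t-r_0|\le1/4$. Time 0 is good. After the first time that is not good, all indicators and increments are set to zero.

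*Step 1: selection.* Suppose that $t-1$ is good, and drop the index $t-1$. Since $g+r_0=1$, the number $p=p_t=1/(g+r)$ lies in $[4/5,4/3]$. Put
$$
a=\xi_t'R\xi_t/T,\qquad b=\xi_t'R^2\xi_t/T,\qquad f=\xi_t'|R|^3\xi_t/T.
$$
Let $\chi=\chi_t$ equal one exactly when $t\in\mathcal I$ and
$$
\|Q_t\|\le K,\quad b\le K,\quad f\le Kh,\quad |a-r|\le K^{-3},\quad b\le y+(1+h)K^{-2}.\tag{3}
$$
If the first condition fails, then $\pi_t>1$. By Markov's inequality, the second and third fail with conditional probability at most $\|Q_t\|y/K$ and $\|Q_t\|/K$.

For the last two conditions, split $R$ spectrally as $R_{\le}+R_{>}$, where $\|R_\le\|\le L$, $|R_>|\preceq R^2/L$ and $R_>^2\preceq|R|^3/L$. This gives
$$
E_{t-1}|a-r|\le L\omega_t+(1+\|Q_t\|)y/L,\qquad E_{t-1}(b-y)_+\le L^2\omega_t+\|Q_t\|h/L.
$$
Take $L=K^4$ in the first bound and $L=K^3$ in the second. Markov's inequality then gives (a) whenever $t-1$ is good.

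*Step 2: the update.* Put $Z=\chi\xi_t\xi_t'$, $\Delta=Z-G_t$ and
$$
s_t=-\frac{p\operatorname{tr}(R^3\Delta)}{Th},\qquad U=-pG_t+(s_t+K^{-1/2})\operatorname{sgn}(R),\qquad A_t=A+\frac{Z}{gT}+\frac UT .
$$
We have $E_{t-1}s_t=0$. By (3), $|s_t|\le3K$, $\|G_t\|\le K$ and $\|U\|\le6K$.

If $\chi=1$, then $g+a\ge1/2$. Hence
$$\det\{A+\theta Z/(gT)\}=(1+\theta\chi a/g)\det A\ne0\qquad(0\le\theta\le1).$$
The inverse at $\theta=1$ is $\check R=R-\check pRZR/T$, where $\check p=1/(g+a)$ if $\chi=1$ and $\check p=p$ otherwise. Moreover,
$$
|\check p-p|\le3K^{-3},\qquad \|\check R-R\|_F=\check p\chi b\le2K,\qquad \|\check R\|_F\le C\sqrt T.
$$
Since $\|\check R\|\|U\|/T\le CK/\sqrt T\le1/2$, adding $\theta U/T$ also preserves invertibility. Therefore $\operatorname{ind}(A_t)=\operatorname{ind}(A)$. Both norms of $R_t=(I+\check RU/T)^{-1}\check R$ are at most twice those of $\check R$.

*Step 3: the change in the traces.* Let $\vartheta=(\|R\|+2K)/\sqrt T$. From $\|R\|^2\le Ty$, $\|R\|^3\le Th$ and $T\ge K^{18}$ we get
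$$
\vartheta\le C,\qquad \vartheta\le3(1+h)K^{-3}.
$$
The identity $R_t-\check R=-\check RUR_t/T$ gives
$$
\|R_t-R\|_F\le\check p\chi b+CK\vartheta\le CK,\tag{4}
$$
and also
$$
R_t-R=-\frac{R(\check pZ+U)R}{T}+\Xi,\qquad \Xi=-\frac{(\check R-R)UR_t+RU(R_t-R)}T .
$$
By the Cauchy–Schwarz inequality, $|\operatorname{tr}\Xi|\le CK^2/\sqrt T$ and $|\operatorname{tr}(R\Xi)|\le CK^2\vartheta$. Next,
$$
\check pZ+U=(\check p-p)Z+\{p\Delta+s_t\operatorname{sgn}(R)\}+K^{-1/2}\operatorname{sgn}(R).\tag{5}
$$
By the choice of $s_t$, the matrix in braces has zero trace against $R^3$. Thus
$$
2\operatorname{tr}\{R(R_t-R)\}\le-2K^{-1/2}h+C(1+h)/K .
$$
By (3), $\chi b^2\le y^2+(K+y)(1+h)K^{-2}$. Together with (4), this gives $\|R_t-R\|_F^2\le p^2y^2+C(1+h)/K$. Add the two bounds. The terms in $h$ have a negative total coefficient, so
$$
T(y_t-y)\le p^2y^2+C/K.\tag{6}
$$
Taking the trace of (5) against $R^2$ instead gives
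$$
|T(r_t-r)-\nu_t|\le CK^{-1/2},\qquad \nu_t=-T^{-1}\operatorname{tr}[R^2\{p\Delta+s_t\operatorname{sgn}(R)\}].\tag{7}
$$
Here $E_{t-1}\nu_t=0$ and $|\nu_t|\le CK$.

*Step 4: all times are good.* Let $\Omega$ be the event
$$
\max_t\Big|\sum_{i\le t}\nu_i\Big|\le TK^{-1/2},\qquad \Big\|\sum_ts_t\operatorname{sgn}(R_{t-1})\Big\|\le TK^{-1/2}.
$$
A sum of $T$ symmetric $d\times d$ martingale differences, each of norm at most $B$, has norm above $x$ with probability at most $2d\exp\{-x^2/(8TB^2)\}$ (Tropp, 2012, Theorem 7.1). This and the maximal form of Azuma's inequality give the stated bound on $P(\Omega^c)$.

On $\Omega$, suppose that $0,\dots,t-1$ are good. By (7), both $|r_i-r_0|$ and $|p_i-1|$ are at most $CK^{-1/2}\le1/4$ for $1\le i\le t$. Put $w_i=y_i+\gamma/2$. By (6),
$$
w_i\le w_{i-1}+(y_{i-1}^2+CK^{-1/2})/T\le w_{i-1}+w_{i-1}^2/T .
$$
Hence $1/w_i\ge1/w_{i-1}-1/T$, and so $1/w_t\ge(1-\gamma/2)^{-1}-1\ge\gamma/2$. Thus $t$ is good.

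By induction all times are good, which proves (a). Summing the updates proves (b), with $D=T^{-1}\sum_t(s_t+K^{-1/2})\operatorname{sgn}(R_{t-1})$. ∎

**Lemma 2.** *Let Assumptions 1 and 2 hold. Let $B$ be non-random and symmetric, and let $\gamma,\kappa\in(0,1)$.*

*(a) Suppose that $A_0=(1+\kappa)I-B$ satisfies (2). Here $\gamma$ and $\kappa$ may depend on $T$, provided that $C_\gamma\rho^{1/18}=o(\kappa)$. Then there is a random set $J$ with $|J^c|=O_p(C_\gamma T\rho^{1/9})$ such that $\operatorname{ind}(W_J-gB)\le\operatorname{ind}(A_0)$ whp.*

*(b) Suppose that $A_0=(1-\kappa)I-B$ satisfies (2), with $\gamma$ and $\kappa$ fixed. Then there is an $\varepsilon_0>0$ such that whp $\operatorname{ind}(W_{\mathcal I}-gB)\ge\operatorname{ind}(A_0)$ simultaneously for all $\mathcal I$ with $|\mathcal I^c|\le2\varepsilon_0T$.*

*Proof.* (a) Apply Lemma 1 to the set of all periods, with $K=\rho^{-1/9}$. Then $\Omega$ holds whp. Since $0\preceq G_t\preceq Q_t$, whp
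$$
T^{-1}\sum_tp_tG_t-D\preceq(1+C_\gamma K^{-1/2})\bar Q+2K^{-1/2}I\preceq(1+\kappa)I.
$$
Therefore $A_T\succeq W_J/g-B$, which gives the inequality for the index. Also $|J^c|=\sum_tP_{t-1}(\chi_t=0)+O_p(\sqrt T)$. On $\Omega$ this sum is at most $T\bar\pi=O_p(C_\gamma T\rho^{1/9})$.

(b) Choose $L$ such that $\bar u(L)\le\kappa/8$ whp. Next choose a fixed $K\ge C_\gamma$ such that $(C_\gamma+2)K^{-1/2}\le\kappa/2$ and, whp, $L\bar\pi\le\kappa/8$. Finally, choose $\varepsilon_0\le\kappa/(16L)$ so small that there are at most $\exp\{T/(2C_\gamma K^3)\}$ sets $\mathcal I$ with $|\mathcal I^c|\le2\varepsilon_0T$.

Apply Lemma 1 to each of these sets. By a union bound, whp all the events $\Omega$ occur. For a unit vector $v$,
$$v'(Q_t-G_t)v\le LP_{t-1}(\chi_t=0)+u_t(L).$$
The quantities $\bar\pi$, $\bar u(L)$ and $\bar Q$ do not depend on $\mathcal I$. Hence whp, for every $\mathcal I$,
$$
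T^{-1}\sum_tG_t\succeq\bar Q-\{L(2\varepsilon_0+\bar\pi)+\bar u(L)\}I\succeq(1-\kappa/2)I.
$$
It follows that $T^{-1}\sum_tp_tG_t-D\succeq(1-\kappa)I$. Since $J\subset\mathcal I$, we obtain $A_T\preceq W_{\mathcal I}/g-B$. ∎

### 2.3 Exact separation of the trimmed eigenvalues

For $\alpha>0$ outside the support of $H$, let
$$
\psi(\alpha)=\alpha+c\alpha\int\frac{x\,dH(x)}{\alpha-x},\qquad \psi'(\alpha)=1-c\int\frac{x^2\,dH(x)}{(\alpha-x)^2}.
$$
Let $\mathcal D$ be the open set of such $\alpha$ with $\psi'(\alpha)>0$. The ratio $x/(x-\alpha)$ is either non-positive or at least one, so it is at most its square. Hence $\psi(\alpha)/\alpha\ge\psi'(\alpha)>0$ on $\mathcal D$.

Bai and Silverstein (1999) proved exact separation for the ordinary sample eigenvalues, with bounded $\Sigma$ and i.i.d. entries having four moments. The following version restricts neither the number nor the size of the spikes.

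**Theorem 1.** *Let Assumptions 1–3 hold, and let $\alpha\in\mathcal D$ and $\eta>0$. There is an $\varepsilon_0>0$ such that, for every admissible $n\le\varepsilon_0T$, whp*
$$
\#\{i:\tau_i>\alpha+\eta\}\le\#\{j:\tilde l_j>\psi(\alpha)\}\le\#\{i:\tau_i>\alpha-\eta\},
$$
*where the indices run from $1$ to $N$.*

*Proof.* Decreasing $\eta$ strengthens the claim, so we may assume that $[\alpha-\eta,\alpha+\eta]\subset\mathcal D$.

Consider first the upper bound, and put $k=\#\{i:\tau_i>\alpha-\eta\}$. Raise the eigenvalues of $\Sigma$ in $(\alpha-\eta,\alpha)$ to $\alpha$. This changes $o(N)$ eigenvalues and replaces $\Theta$ by some $\Theta^+\preceq\Theta$. Let
$$\beta=\alpha-\eta/2,\qquad A_0=(1+\kappa)I-\beta\Theta^+.$$
The eigenvalues of $A_0^{-1}$ are $1/(1+\kappa)$ and the numbers $\tau/\{(1+\kappa)\tau-\beta\}$, where $\tau$ runs over the modified spectrum. For small $\kappa$ they are uniformly bounded, and $\operatorname{ind}(A_0)=k+1$.

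Letting first $T\to\infty$ and then $\kappa\to0$, we have
$$
T^{-1}\operatorname{tr}A_0^{-2}\to1-\psi'(\beta)<1,\qquad g\beta\to\psi(\beta)\in(0,\psi(\alpha)).
$$
We can therefore fix $\kappa$ and $\gamma$ such that (2) holds and $g\beta<\psi(\alpha)$ for large $T$. By Lemma 2(a), whp there is a set $J$ with $|J^c|\le n-n_c$ and
$$
\operatorname{ind}\{W_J-\psi(\alpha)\Theta\}\le\operatorname{ind}(W_J-g\beta\Theta^+)\le k+1.
$$
By (1), $S_J^X$ has at most $k$ eigenvalues above $\psi(\alpha)$. Removing the corrupted periods from $J$ leaves a set $J_1$ with $|J_1^c|\le n$ and $S_{J_1}\preceq S_J^X$. This proves the upper bound.

For the lower bound, put $k=\#\{i:\tau_i>\alpha+\eta\}$. Lower the eigenvalues in $(\alpha,\alpha+\eta]$ to $\alpha$, which gives $\Theta^-\succeq\Theta$. Let
$$\beta=\alpha+\eta/2,\qquad A_0=(1-\kappa)I-\beta\Theta^-.$$
As before, for small fixed $\kappa$ and $\gamma$, condition (2) holds, $\operatorname{ind}(A_0)=k+1$ and $g\beta>\psi(\alpha)$. By Lemma 2(b) and (1), whp every $S^X_{\mathcal I}$ with $|\mathcal I^c|\le2\varepsilon_0T$ has at least $k$ eigenvalues above $\psi(\alpha)$.

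If $|J^c|\le n$, the uncorrupted periods of $J$ form such a set $\mathcal I$, and $S_J\succeq S^X_{\mathcal I}$. This proves the lower bound. ∎

## 3 Estimation of the number of factors down to the phase transition

### 3.1 The information criterion and its consistency

The criteria of Bai and Ng (2002) add a penalty to the residual variance, which is a sum of trailing sample eigenvalues divided by $N$. We use trimmed eigenvalues instead. Following the idea of Onatski (2010), we calibrate the penalty at the edge of the noise spectrum. For an upper bound $m_0$ and a number $\delta>0$, define
$$
\widetilde{PC}(m)=\frac1N\sum_{j=m+1}^{m_0}\tilde l_j+m\,\frac{(1+\delta)\tilde l_{m_0+1}}{N},\qquad \tilde m=\arg\min_{0\le m\le m_0}\widetilde{PC}(m).\tag{8}
$$
Since $N\{\widetilde{PC}(m)-\widetilde{PC}(m-1)\}=(1+\delta)\tilde l_{m_0+1}-\tilde l_m$, we have $\tilde m=M$ whenever $M\le m_0$ and
$$
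\tilde l_{M+1}<(1+\delta)\tilde l_{m_0+1}<\tilde l_M.\tag{9}
$$

From now on $H$ has bounded support. The function $\psi'$ is increasing to the right of that support. Define
$$
\alpha_*=\inf\{\alpha>\max\operatorname{supp}H:\psi'(\alpha)>0\},\qquad z_*=\lim_{\alpha\downarrow\alpha_*}\psi(\alpha),
$$
and put $\psi(\infty)=\infty$. When $V=I$ and $M=o(N)$, these are $\alpha_*=\sigma^2(1+\sqrt c)$ and $z_*=\sigma^2(1+\sqrt c)^2$.

**Theorem 2.** *Let Assumptions 1–3 hold, let $M\le m_0=o(N)$, and suppose that*
$$
\limsup\tau_{M+1}\le\alpha_*<\alpha_-:=\liminf\tau_M\le\infty.\tag{10}
$$

*(i) Fix any $\delta$ in the non-empty interval $0<\delta<\psi(\alpha_-)/z_*-1$. There is an $\varepsilon_0>0$ such that $P(\tilde m=M)\to1$ for every admissible $n\le\varepsilon_0T$.*

*(ii) Suppose also that $\limsup\tau_{M+1}<\alpha_*$, that $\rho=O(T^{-a})$ for some $a>0$, and that $n_c=o(T/\log T)$. Then $P(\tilde m=M)\to1$ for the choice*
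$$
n=m_0=\lfloor T/\log T\rfloor,\qquad \delta=(\log T)^{-1/2}.
$$

The proof needs a lower bound on $\tilde l_{m_0+1}$. Let $l_1^G\ge l_2^G\ge\cdots$ be the eigenvalues of the uncentred sample covariance matrix of $T$ independent mean-zero Gaussian vectors. Their population eigenvalues are $\tau_{M+1},\dots,\tau_N$ and $M$ zeros. The next lemma is proved in Appendix B.

**Lemma 3.** *Let Assumptions 1–3 hold, with $\tau_{M+1}$ bounded and $n$ admissible. Put $k=m_0+2n+2+\lceil T\rho^{1/9}\rceil$. If $x_T$ is bounded and non-random, and $l_k^G>x_T$ whp, then $\tilde l_{m_0+1}>x_T-2\rho^{1/8}$ whp.*

We also use two known facts about this Gaussian matrix when $M=o(N)$.

**(G1)** Its ESD converges weakly in probability to a non-random law whose support has right endpoint $z_*$ (Silverstein, 1995; Silverstein and Choi, 1995).

**(G2)** Let
$$\psi_N(\alpha)=\alpha+\frac\alpha T\sum_{i>M}\frac{\tau_i}{\alpha-\tau_i},$$
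let $\alpha_N$ be the zero of $\psi_N'$ in $(\tau_{M+1},\infty)$, and put $z_N=\psi_N(\alpha_N)$. Suppose that $\tau_{M+1}$ is bounded and that $\alpha_N-\tau_{M+1}$ is bounded away from zero. Then there is a constant $C$ such that, for $\sqrt T\le k=o(T)$, whp $l_k^G>z_N-C(k/T)^{2/3}$. This is eigenvalue rigidity combined with the square-root decay of the density at a regular edge (Knowles and Yin, 2017; Ding and Yang, 2018, Section 3).

*Proof of Theorem 2.* (i) Choose $\alpha\in(\alpha_*,\alpha_-)$ and $\theta\in(1,2)$ with
$$\theta^3<1+\delta,\qquad \theta^2(1+\delta)z_*<\psi(\alpha).$$
Apply Theorem 1 at $\alpha$ and at the point of $(\alpha_*,\infty)$ where $\psi$ equals $\theta z_*$. By (10), whp
$$
\tilde l_M>\psi(\alpha),\qquad \tilde l_{M+1}\le\theta z_*.\tag{11}
$$
The index $k$ in Lemma 3 is at most $3\varepsilon_0T$ for large $T$. By (G1), if $\varepsilon_0$ is small enough, then $l_k^G>z_*/\sqrt\theta$ whp. Hence $\tilde l_{m_0+1}>z_*/\theta$ whp. Together with (11), this gives
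$$
\tilde l_{M+1}\le\theta^2z_*<(1+\delta)\tilde l_{m_0+1}\le(1+\delta)\theta^2z_*<\tilde l_M,\tag{12}
$$
and (9) follows.

(ii) Now $\psi_N$ and its first two derivatives converge uniformly to those of $\psi$ near $\alpha_*$. Moreover $\psi'(\alpha_*)=0<\psi''(\alpha_*)$. Therefore $\alpha_N\to\alpha_*$ and $z_N\to z_*$.

Put $\eta=(\log T)^{-2/3}$, $\kappa=1/\log T$ and $\beta=\alpha_N+\eta$. Obtain $\Theta^+\preceq\Theta$ by replacing the eigenvalues $1/\tau_1,\dots,1/\tau_M$ of $\Theta$ by zero. Let $A_0=(1+\kappa)I-\beta\Theta^+$. Then $\operatorname{ind}(A_0)=M+1$ for large $T$. Since $(M+1)/T=O(\kappa)$,
$$
T^{-1}\operatorname{tr}A_0^{-2}=1-\psi_N'(\beta)+O(\kappa),\qquad g\beta=\psi_N(\beta)+O(\kappa)=z_N+O(\eta).
$$
Here $\psi_N'(\beta)$ is of exact order $\eta$, and $\kappa=o(\eta)$. So (2) holds with $\gamma$ a constant multiple of $\eta$, and $C_\gamma$ is bounded by a power of $\log T$.

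Apply Lemma 2(a) and (1), and remove the corrupted periods. For suitable constants $b_1$ and $C$, whp
$$
\tilde l_{M+1}(n)\le\tilde l_{M+1}(n_0)\le z_N+C\eta,\qquad n_0=n_c+\lceil T\rho^{1/9}(\log T)^{b_1}\rceil\le n.\tag{13}
$$
The index $k$ in Lemma 3 is of order $T/\log T$. By (G2), whp $\tilde l_{m_0+1}\ge z_N-C\eta$. Since $\eta=o(\delta)$, the first inequality of (9) holds whp.

Finally, $(1+\delta)\tilde l_{m_0+1}\to z_*$ in probability. Theorem 1 gives $\tilde l_M>\psi(\alpha)>z_*$ whp for any fixed $\alpha\in(\alpha_*,\alpha_-)$. This is the second inequality of (9). ∎

**Remark 1.** In the setting of Wang and Jiang (2022), $M$ is fixed, $\tau_M\to\infty$, the entries have four moments, and $\tau_{M+1}$ is the largest atom of $H$. An atom at the right endpoint of the support lies strictly below $\alpha_*$. For real data, their setting therefore falls under part (ii), and under Theorem 3 below. No knowledge of $H$ is needed.

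**Remark 2.** The threshold in (10) cannot be lowered. Suppose that $M=1$ and $\tau_1\le\alpha_*$. Absorbing the factor into $e_t$ gives a model with $M=0$ that satisfies (10) and generates the same data. Even for Gaussian data with $\sigma^2V=I$ known, a spike below $1+\sqrt c$ in an unknown direction cannot be detected consistently (Onatski et al., 2013).

### 3.2 Computation

The minimum defining $\tilde l_j$ runs over many subsets. It can be replaced by random removal of influential periods, an idea used by Xu et al. (2010) and Mohanty et al. (2024).

For each $k\le m_0+1$, start with the set $J$ of all periods and repeat the following two steps $n$ times.

1. Compute the $k$ leading right singular vectors $v_1,\dots,v_k$ of the matrix with columns $Y_t-\bar Y_J$, $t\in J$.
2. Delete one period from $J$, choosing $t$ with probability $k^{-1}\sum_{i\le k}v_{it}^2$.

Call the final set $J_k$, and put $\hat l_j=\min_{k\le j}\lambda_k(S_{J_k})$ and $\hat l_0=\infty$. Let $\hat m$ be the estimator (8) computed from the $\hat l_j$. It requires $O(n(m_0+1))$ singular value decompositions.

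**Theorem 3.** *Part (i) of Theorem 2 holds for $\hat m$ if $(M+1)(n_c+T\rho^{1/9})=o(n)$. Part (ii) holds for $\hat m$ if $(M+1)(n_c+T\rho^{1/9})=O(T^{1-a'})$ for some $a'>0$.*

The first condition is automatic when $M$ is bounded and $n=\lfloor\varepsilon T\rfloor$.

*Proof.* We first show that, for $1\le n_0\le n\le T/3$ and $0<\eta\le1$,
$$
P\{\lambda_k(S_{J_k})>(1+\eta)\tilde l_k(n_0)\mid Y_1,\dots,Y_T\}\le\frac{4kn_0}{\eta n}.\tag{14}
$$
Let $J_*$ attain $\tilde l_k(n_0)$. Suppose that the current set $J$ satisfies $\lambda_k(S_J)>(1+\eta)\tilde l_k(n_0)$. By the Courant–Fischer theorem, the span of the $k$ leading left singular vectors contains a unit vector $u$ with $u'S_{J_*}u\le\tilde l_k(n_0)$.

Normalise $(u'(Y_t-\bar Y_J))_{t\in J}$ to a unit vector $v$. It lies in the span of $v_1,\dots,v_k$, and its coordinates sum to zero. Put $w=\sum_{t\in J\setminus J_*}v_t^2$. Since $|J\setminus J_*|\le n_0\le|J\cap J_*|$,
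$$
\frac1{1+\eta}\ge\frac{u'S_{J\cap J_*}u}{u'S_Ju}=1-w-\frac{\big(\sum_{t\in J\setminus J_*}v_t\big)^2}{|J\cap J_*|}\ge1-2w.
$$
Thus $w\ge\eta/4$. As $v_t^2\le\sum_{i\le k}v_{it}^2$, the next deleted period lies outside $J_*$ with probability at least $\eta/(4k)$.

The eigenvalue $\lambda_k(S_J)$ never increases. On the event in (14), this bound therefore applies at all $n$ steps. At most $n_0$ periods lie outside $J_*$, so taking expectations proves (14).

We always have $\hat l_j\ge\tilde l_j(n)$. The lower bounds in the proof of Theorem 2 therefore persist, and it remains to bound $\hat l_{M+1}$ from above.

For part (i), choose an admissible $n_0$ with $(M+1)n_0=o(n)$. Apply (11) at level $n_0$, and (14) with $k=M+1$ and $1+\eta=\theta$. This gives $\hat l_{M+1}\le\theta^2z_*$ whp, so (12) holds for the $\hat l_j$.

For part (ii), apply (14) with $k=M+1$ and the $n_0$ and $\eta$ of (13). This gives $\hat l_{M+1}\le z_N+C\eta$ whp, and the rest of the proof is unchanged. ∎

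## 4 Conclusion

Deleting a vanishing fraction of the periods removes the spurious eigenvalues caused by heavy tails, while no small deletion removes a factor above the phase transition. The resulting criterion reaches the Gaussian threshold in a generalised factor model with only two moments.

The results have four limitations. Under a bare finite variance, how small $\delta$ and $n/T$ must be depends on the model. The weakest factor must stay a fixed distance above $\alpha_*$, whereas shrinking distances are known for light tails. Assumption 2 does not cover general serial correlation in the errors. The polynomial-time guarantee restricts the growth of $M$. The analysis is asymptotic, and we report no numerical study.

## Appendix A: Proof of Proposition 1

Let $\phi_t=(1,f_t')'$, and let $\mathcal F_t$ be generated by the whole process $f$ and by $\zeta_1,\dots,\zeta_t$. Then $\xi_t=O(\phi_t',\zeta_t')'$ for a matrix $O$ with $OO'=I$. Multiplication by $O$ does not increase $\omega_t$, $u_t(L)$ or $\|\bar Q-I\|$. It therefore suffices to treat $(\phi_t',\zeta_t')'$.

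Its conditional second moment is $\operatorname{diag}(\phi_t\phi_t',I)$. The average of this matrix tends to $I$ by the ergodic theorem.

For $\ell\ge1$, write $\zeta_t=\zeta^{(1)}+\zeta^{(2)}$, where the entries of $\zeta^{(1)}$ are truncated at $\ell$ and centred. Put $\Upsilon(\ell)=E\zeta_{it}^2\mathbf 1\{|\zeta_{it}|>\ell\}$. For symmetric $A$ with $\|A\|\le1$,
$$
E|\zeta_t'A\zeta_t-\zeta^{(1)\prime}A\zeta^{(1)}|\le2p\sqrt{\Upsilon(\ell)},\qquad \operatorname{Var}(\zeta^{(1)\prime}A\zeta^{(1)})\le C\ell^2p.
$$
The blocks involving $\phi_t$ contribute at most $C\|\phi_t\|^2/T$ to $\omega_t$. Hence
$$E\omega_t\le C\{\sqrt{\Upsilon(\ell)}+\ell/\sqrt T\}.$$
Taking $\ell=T^{1/4}$ proves Assumption 2(i) and the claim about the rate.

For $\|w\|\le1$, we have $E(w'\zeta^{(1)})^4\le C\ell^2$ and $E(w'\zeta^{(2)})^2\le\Upsilon(\ell)$. Therefore
$$
u_t(L)\le(3\|\phi_t\|^2-L/2)_++C\ell^2/L+3\Upsilon(\ell).
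$$
Choose $\ell$ large and then $L$ large. The ergodic theorem gives Assumption 2(ii). ∎

## Appendix B: Proof of Lemma 3

We use the standard Lindeberg replacement argument. Let $\Pi$ be the projection orthogonal to the $M$ leading eigenvectors of $\Sigma$. Put $B=\Pi\Sigma^{1/2}$, which has bounded norm, and
$$S^\circ=T^{-1}\sum_t(X_t-\mu)(X_t-\mu)'.$$
In $\Pi S^\circ\Pi$, replace the vectors $\Sigma^{-1/2}(X_t-\mu)$ by independent standard Gaussian vectors, in the order $t=T,\dots,1$. Let $\nu$ and $\nu^G$ be the initial and final ESDs, with Stieltjes transforms $s$ and $s^G$.

At step $t$, the sum $A\succeq0$ of the other terms depends only on $\mathcal F_{t-1}$ and on the later Gaussian vectors. Let $z$ be bounded, with $v=\operatorname{Im}z\in(0,1]$, and put $R=(A-zI)^{-1}$. Adding $Bxx'B'/T$ to $A$ changes $\operatorname{tr}R$ by
$$
\varphi=-\frac b{1+a},\qquad a=x'B'RBx/T,\qquad b=x'B'R^2Bx/T.
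$$
Define $a_*$, $b_*$ and $\varphi_*$ by replacing the quadratic forms with traces. We have $|\varphi|\le1/v$, because $|b|\le\operatorname{Im}a/v$. We have $|1+a_*|\ge v/|z|$, because $\operatorname{Im}(za_*)\ge0$. Hence
$$
|\varphi-\varphi_*|=\frac{|b-b_*+\varphi(a-a_*)|}{|1+a_*|}\le\frac{|z|}v\Big(|b-b_*|+\frac{|a-a_*|}v\Big).
$$
Treat the real and imaginary parts separately. The expectation is then at most $Cv^{-3}E\omega_t$ for the original vector, and at most $Cv^{-3}T^{-1/2}$ for the Gaussian one. Summing over $t$ gives
$$E|s(z)-s^G(z)|\le C\rho v^{-3}.$$

Take $v=\rho^{1/4}$ and $w=\rho^{1/8}$. The function $\pi^{-1}\operatorname{Im}s(\cdot+iv)$ is the density of $\nu$ convolved with a Cauchy law of scale $v$. That law puts mass at most $v/w=w$ outside $(-w,w)$. Whp, $l_1^G$ is below a constant $C_1$. Integrating the last bound over $[x_T-w,C_1+1]$ therefore gives
$$
\nu((x_T-2w,\infty))\ge\nu^G((x_T,\infty))-O_p(w).
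$$
Since $Nw=o(T\rho^{1/9})$, whp $\lambda_{m_0+2n+2}(\Pi S^\circ\Pi)>x_T-2w$.

Finally, let $|J^c|\le n$, and let $\mathcal I$ be the set of uncorrupted periods in $J$. Then $S_J\succeq S^X_{\mathcal I}$, and $S^\circ-S^X_{\mathcal I}$ has rank at most $2n+1$. Thus
$$
\tilde l_{m_0+1}\ge\lambda_{m_0+2n+2}(S^\circ)\ge\lambda_{m_0+2n+2}(\Pi S^\circ\Pi).\qquad∎
$$
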